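\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F_\omega}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\flow}{\operatorname{flow}}
\newcommand{\B}{\mathsf B}
\newcommand{\Ex}{\mathsf E_\omega}
\newcommand{\one}{\mathbf 1}

\title{\textbf{A Phase Transition for Greedy Sampling: The Exact Exponent of Eluder-Free Regret in KL-Regularized Contextual Bandits}}
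\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In KL-regularized contextual bandits with regularization weight $1/\eta$, greedy sampling is known to have polylogarithmic regret free of the eluder dimension, at the price of a factor $e^{2\eta}$. We determine the price that is actually necessary. For responses of $n$ tokens, $\eta=\beta n$, and rewards with any concave modulus of smoothness $\omega$, the minimax regret per unit of $\log|\R|$ is at most $\exp(n\Ex(\beta)+o(n))$, where
$\Ex(\beta)=\max_{m}\int_0^m(\beta\omega(r)-\artanh r)\,dr$, and this exponent is exact. Greedy sampling from an averaged reward model attains it. Up to an explicit critical value of $\beta$, regret is polynomial in $n$, although the eluder dimension and the coverage coefficient may both be exponential. Past that value, every algorithm can be forced to suffer linear regret for exponentially many rounds. The threshold is the same under reward, Bradley--Terry and general preference feedback. Behind these results is a characterization for arbitrary finite action spaces: under reward feedback, the price for each reward function equals, up to powers of $\eta$, a bottleneck number of its Gibbs policy.
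\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback usually maximizes reward minus $\eta^{-1}$ times the KL divergence from a reference policy. For this objective, optimistic algorithms have logarithmic regret proportional to the eluder dimension of the reward class $\R$ \citep{zhao}. For rich classes this dimension can be comparable to $|\R|$. \citet{wang} showed that it can be removed: sampling from the Gibbs policy of the least-squares fit has regret $O(\eta e^{2\eta}\log T\log(|\R|T/\delta))$. Comparing the two upper bounds, they describe a transition from greedy sampling to optimism as $\eta$ grows.

A comparison of upper bounds does not show whether the problem itself has a transition, or where it lies. The factor $e^{2\eta}$ is also severe for sequences. Suppose that a response has $n$ tokens and that each affects the reward by $O(1/n)$. Changing the token probabilities by constant factors then requires $\eta$ of order $n$, while $e^{2\eta}$ is polynomial only for $\eta=O(\log n)$. We therefore ask:

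\begin{quote}
\emph{What is the smallest price of polylogarithmic regret without the eluder dimension, and can deliberate exploration lower it?}
\end{quote}

The price turns out to be set by the bottlenecks of the optimal Gibbs policy. Deliberate exploration lowers it by at most a power of $\eta$. Our contributions are the following.

\begin{itemize}
\item We find the exact exponential rate of the minimax regret for sequence rewards of every concave modulus of smoothness (Theorem~\ref{thm:main}). For rewards with Lipschitz gradient, it is the Curie--Weiss free energy. Regret is then $O(n^4\log|\R|)$ for $\eta\le n$, and exponential in $n$ for $\eta=\beta n$ with any fixed $\beta>1$. The main tool is a sharp isoperimetric inequality for smooth tilts of product measures (Lemma~\ref{lem:iso}).
\item For arbitrary finite action spaces and reference policies, we bound the regret of greedy sampling by a bottleneck number of the true reward. We prove a converse that applies to each reward function and to all algorithms (Theorem~\ref{thm:instance}). Least-squares greedy sampling and optimism can both miss this bound by an exponential factor (Proposition~\ref{prop:fail}).
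\item We show that the same critical value separates polynomial from exponential regret under both standard preference models (Theorem~\ref{thm:pf}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:rf} and~\ref{sec:pf} treat reward feedback (RF) and preference feedback (PF). Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Contextual Bandits.}
The eluder dimension is due to \citet{russo}. We estimate rewards by online regression, as in \citet{fr}, using the classical exponentially weighted average \citep{cbl}. \citet{dong} use online model learning to find local maxima without eluder dimension. \citet{frsx} show that gap-dependent logarithmic regret requires a small disagreement coefficient, and we borrow their device of hiding an alternative in one of many contexts. \citet{slivkins} characterize the asymptotic failure of unregularized greedy play by \emph{decoys}, which are wrong models that agree with the truth on their own optimal policy. Our lower bounds construct approximate decoys.

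\paragraph{KL-Regularized Bandits and RL.}
The closest work is \citet{wang}. Its eluder-free bounds carry $e^{2\eta}$ for reward and Bradley--Terry feedback and $e^{3\eta}$ for general preferences, and it gives no lower bounds. The guarantees of \citet{zhao} and \citet{wu} depend on the eluder dimension. \citet{ji} obtain nearly tight rates for multi-armed bandits, which are polynomial in the number of arms. \citet{lee} and \citet{kim} analyze greedy or on-policy learning in parametric models under feature coverage conditions, and \citet{kang} studies the regret of the top-ranked response. \citet{fmr} show that coverage governs the computational cost of exploration with linear softmax models. Our guarantees assume neither a parametric model nor coverage.

\paragraph{Isoperimetry of Gibbs Measures.}
\citet{koehler} connect isoperimetry to the statistical efficiency of score matching, and our use of it is in the same spirit. Rapid mixing under weak interactions goes back to \citet{dobrushin}; see \citet{anari} for general Hamiltonians with small Hessian. The Curie--Weiss model is known to mix slowly past its critical point \citep{llp}. Our proof of Lemma~\ref{lem:iso}(a) uses the sequential coupling of \citet{marton}, the convexity of entropy along interpolations on product spaces \citep{ov,grst}, and the path method of \citet{js}. Its conclusion is that the mean-field double well has the worst bottleneck in its smoothness class at every temperature. To our knowledge this is new.

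\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $N\ge2$ for the size of the model class. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We assume $\eta\ge3$ throughout. For $m\in[-1,1]$, let $I(m)=\int_0^m\artanh r\,dr$. This is the KL divergence of a random sign with mean $m$ from a fair sign.

\subsection{KL-Regularized Contextual Bandits with Reward Feedback}

The action space $\A$ is finite, and the reference policy $\pi_{\rm ref}$ has full support. In round $t$ the learner chooses a policy $\pi_t$. It then observes an independent context $x_t\sim d$, an action $a_t\sim\pi_t(\cdot\mid x_t)$, and a reward $r_t\in[0,1]$ with conditional mean $R^\star(x_t,a_t)$. It knows a class $\R$ of $N$ functions $\X\times\A\to[0,1]$ that contains $R^\star$.

When a context $x$ is fixed, we write $\nu=\pi_{\rm ref}(\cdot\mid x)$ and call a function $f:\A\to[0,1]$ a \emph{landscape}. Its Gibbs weights, partition function and Gibbs policy are
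\[
w_f=\nu e^{\eta f},\qquad Z_f=w_f(\A),\qquad \pi_f=w_f/Z_f .
\]
The landscapes of $\R$ are the functions $R(x,\cdot)$ with $R\in\R$ and $x\in\X$.

\paragraph{Learning objective.}
The regularized value of a distribution $\pi$ on $\A$ satisfies
\begin{equation}\label{eq:gibbs}
\E_\pi f-\eta^{-1}\KL(\pi\|\nu)=\eta^{-1}\log Z_f-\eta^{-1}\KL(\pi\|\pi_f).
\end{equation}
The regularized regret incurred on a set $\X'$ of contexts is therefore
\[
\Reg(T;\X')=\eta^{-1}\sum_{t=1}^T\E_{x\sim d}\Big[\one\{x\in\X'\}\,\KL\big(\pi_t(\cdot\mid x)\,\|\,\pi_{R^\star(x,\cdot)}\big)\Big],
\]
and the usual regret is $\Reg(T)=\Reg(T;\X)$.

\paragraph{Sequence rewards.}
Let $\A=\Sigma^n$, and let $\rho(a,b)$ be the fraction of positions at which $a$ and $b$ differ. Write $a^{i\leftarrow\xi}$ for $a$ with its $i$th token set to $\xi$. The rescaled effect of a substitution is
\[
D_i^{\xi\xi'}f(a)=\tfrac n2\big(f(a^{i\leftarrow\xi'})-f(a^{i\leftarrow\xi})\big).
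\]

\begin{definition}[Smoothness Class and Its Exponent]
Let $\omega:[0,1]\to[0,1]$ be concave and nondecreasing. The convex set $\F$ consists of the landscapes such that, for all $i,\xi,\xi',a,b$,
\[
|D_i^{\xi\xi'}f(a)|\le1,\qquad |D_i^{\xi\xi'}f(a)-D_i^{\xi\xi'}f(b)|\le2\omega(\rho(a,b)).
\]
With $H(m)=\int_0^m\omega(r)\,dr$, define
\[
\Ex(\beta)=\max_{m\in[0,1]}\{\beta H(m)-I(m)\},\qquad
\beta_c=\inf_{r\in(0,1]}\frac r{\omega(r)}=\lim_{r\downarrow0}\frac r{\omega(r)} .
\]
\end{definition}

Since $r\le\artanh r=r+O(r^3)$ near zero, and $r\le \artanh r$ on all of $[0,1)$, we have $\Ex(\beta)>0$ exactly when $\beta>\beta_c$. For $\omega\equiv1$, the class contains all landscapes that change by at most $2/n$ per token. For $\omega(r)=r$, it contains all readouts $\phi(\frac1n\sum_i e_i(a_i))$ of mean-pooled embeddings of norm at most one, in any dimension, where $\phi$ is $[0,1]$-valued and both $\phi$ and $\nabla\phi$ are $1$-Lipschitz. The dependence on the context is unrestricted, so no bound on the eluder dimension is implied.

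For the uniform reference policy on a fixed alphabet of even size, define the \emph{price of eluder-free regret} by
\[
\mathfrak C_\omega(n,\eta)=\sup_{\X,d,\R,T}\ \inf_{\text{algorithms}}\ \sup_{R^\star\in\R}\ \frac{\E\,\Reg(T)}{\log N}.
\]
Here $\R$ ranges over finite classes with landscapes in $\F$, and the inner supremum includes the reward distributions. The algorithm may depend on $d$, $\R$ and $T$.

\paragraph{Bottlenecks.}
Now let $\A$ be arbitrary. Fix $C\ge2$ and a Markov kernel $Q$ on $\A$, which may depend on the context. We think of $Q$ as a random edit of the response. It appears only in the analysis.

\begin{definition}[Regularity, Conductance and Bottleneck Number]
A landscape $f$ is \emph{regular} if $w_fQ\le Cw_f$ pointwise. A class is regular if all its landscapes are. Let $\flow_f(S)=\sum_{a\in S}\pi_f(a)Q(a,S^c)$. With $S$ ranging over the nonempty proper subsets of $\A$, define
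\[
\Phi(f)=\min_S\frac{\flow_f(S)}{\pi_f(S)\pi_f(S^c)},\qquad
\B(f)=1\vee\max_S\frac{\pi_f(S)\pi_f(S^c)}{\nu(S^c)/Z_f+\flow_f(S)/C}.
\]
\end{definition}

Regularity reads $\sum_a\nu(a)Q(a,b)e^{\eta(f(a)-f(b))}\le C\nu(b)$ for all $b$, so the regular landscapes form a convex set. Testing a set with $\pi_f(S)\le1/2$ gives $\Phi(f)\le2\le C$. Keeping one term of the denominator at a time gives
\begin{equation}\label{eq:B}
\B(f)\le\min\{e^\eta,\ C/\Phi(f)\}.
\end{equation}
If $Q$ is the identity, every landscape is regular. For $\A=\Sigma^n$ and $\nu=\bigotimes_i\nu_i$, we always let $Q$ pick a uniform position $i$ and redraw its token from $\nu_i$. This kernel is reversible for $\nu$. With $\eta=\beta n$, every $f\in\F$ is then regular for $C=2e^{2\beta}$.

\subsection{KL-Regularized Contextual Bandits with Preference Feedback}

The learner draws $a_t^1\sim\pi_t(\cdot\mid x_t)$, chooses a second action $a_t^2$ in any way, and observes $y_t\sim\operatorname{Ber}(P^\star(x_t,a_t^1,a_t^2))$.

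In the \emph{general preference} (GP) model, $P^\star$ lies in a known class $\mathcal P$ of $N$ functions with $P(x,a,b)+P(x,b,a)=1$. The landscapes of $\mathcal P$ are the functions $P(x,\cdot,b)$. We write $P(x,\cdot,\pi)$ for their average over $b\sim\pi(\cdot\mid x)$. Regret is the cumulative shortfall against the best response in the regularized zero-sum game. As shown by \citet{wang}, it equals
\begin{equation}\label{eq:gp}
\Reg(T)=\eta^{-1}\sum_{t=1}^T\E_{x\sim d}\,\KL\big(\pi_t(\cdot\mid x)\,\|\,\pi_{P^\star(x,\cdot,\pi_t)}\big).
\end{equation}
The regularized equilibrium of a model $P$ satisfies $\pi(\cdot\mid x)=\pi_{P(x,\cdot,\pi)}$ \citep{wu}.

In the \emph{Bradley--Terry} (BT) model, $P^\star(x,a,b)=\sigma(R^\star(x,a)-R^\star(x,b))$, where $R^\star\in\R$ and $\sigma$ is the logistic function. Regret is defined as under RF.

\section{KL-Regularized Contextual Bandits with Reward Feedback}\label{sec:rf}

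\begin{algorithm}[t]
\caption{\texttt{AGS} (Averaged Greedy Sampling)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\R,\eta,\pi_{\rm ref}$
\FOR{$t=1,2,\dots$}
\STATE Give each $R\in\R$ a weight proportional to $\exp\big(-\frac13\sum_{i<t}(R(x_i,a_i)-r_i)^2\big)$
\STATE Let $\bar R_t$ be the weighted average of the models
\STATE Observe $x_t$, draw $a_t\sim\pi_t(\cdot\mid x_t)\propto\pi_{\rm ref}(\cdot\mid x_t)e^{\eta\bar R_t(x_t,\cdot)}$, and observe $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\texttt{AGS} Algorithm.}
Algorithm~\ref{alg} replaces the least-squares fit in the algorithm \texttt{RF-GS} of \citet{wang} by an exponentially weighted average. It uses no bonus and does not know $\omega$, $Q$ or $T$. Our main theorem shows that its exponent cannot be improved by any algorithm.

\begin{theorem}[Exact Exponent of Eluder-Free Regret]\label{thm:main}
Let $\A=\Sigma^n$ with $n\ge10$, and let $\eta=\beta n$.
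\begin{itemize}
\item[(a)] Suppose that each $\pi_{\rm ref}(\cdot\mid x)$ is a product law with token probabilities at least $e^{-\lambda}$, where $\lambda\ge1$, and that the landscapes of $\R$ lie in $\F$. With probability at least $1-\delta$, \texttt{AGS} satisfies $\Reg(T)\le\Gamma\log(N/\delta)$ for all $T$, where
\begin{align*}
\Gamma&\le\exp\!\Big(n\Ex(\beta)+O\big((\lambda+\beta)\sqrt{n\log n}\big)\Big)&&\text{for every }\beta,\\
\Gamma&=O\big(e^{4\beta}\eta^2n^2\big)&&\text{if }\beta\le\beta_c,\\
\Gamma&=O\big(e^{4\beta}\eta^2n^2e^{\eta^2/n}\big)&&\text{for every }\beta.
\end{align*}
\item[(b)] If $e^{n\Ex(\beta)}\ge700$, then $\mathfrak C_\omega(n,\eta)=\Omega\big(e^{n\Ex(\beta)}/(\eta\log\eta)\big)$. This is witnessed by a problem with $\log(NT)=O(\eta)$.
\end{itemize}
Consequently, for every $\omega$ and every $\beta>0$,
\[
\lim_{n\to\infty}\frac1n\log\big(1+\mathfrak C_\omega(n,\beta n)\big)=\max_{m\in[0,1]}\int_0^m\big(\beta\omega(r)-\artanh r\big)\,dr .
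\]
For fixed $\beta$, the price is polynomial in $n$ if and only if $\beta\le\beta_c$.
\end{theorem}

Because the hard problem has $\log(NT)=O(\eta)$, allowing any fixed power of $\log(NT)$ in place of $\log N$ leaves the limit unchanged. Table~\ref{tab} lists two cases. In the second, the exponent is the Curie--Weiss free energy, which behaves as $\frac34(\beta-1)^2$ just above $\beta=1$.

The polynomial regime does not come from coverage. For example, $f(a)=\frac12+\frac1{2n}\sum_ia_i$ on the uniform cube lies in every $\F$, and $\KL(\pi_f\|\nu)=nI(\tanh(\beta/2))$. Its Gibbs policy concentrates on a set of exponentially small reference probability.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Rewards & Exponent at $\eta=\beta n$ & Polynomial range\\
\midrule
Bounded (upper bound of \citealp{wang}) & $2\beta$ & $\eta=O(\log n)$\\
Lipschitz, $\omega\equiv1$ (exact) & $\log\cosh\beta$ & $\eta=O(\sqrt{n\log n})$\\
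Lipschitz gradient, $\omega(r)=r$ (exact) & $\max_m\{\beta m^2/2-I(m)\}$ & $\eta\le n$\\
\bottomrule
\end{tabular}
\caption{The price of eluder-free regret for responses of $n$ tokens.}\label{tab}
\end{table}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.}
We bound regret by the bottleneck number, find the worst bottleneck in $\F$, and show that no algorithm can cross a bottleneck cheaply.

\paragraph{Step 1: From regret to bottlenecks.}
Suppose that an estimate is accurate under its own Gibbs policy. It can have large regret only by underestimating a region that this policy rarely visits. By regularity, the policy does visit the boundary of that region. So either the error is observed, or the boundary is a bottleneck of the true policy.

\begin{lemma}[Instantaneous Regret]\label{lem:inst}
For every landscape $f$ and every regular landscape $g$,
\[
\eta^{-1}\KL(\pi_g\|\pi_f)\le32\eta^2\min\Big\{\B(f)\,\E_{\pi_g}(g-f)^2,\ \frac C{\Phi(f)}\Var_{\pi_g}(g-f)\Big\},
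\]
where the second term is omitted if $\Phi(f)=0$.
\end{lemma}

The squared errors on the right are measured on-policy. For \texttt{AGS} they sum to $O(\log(N/\delta))$.

\paragraph{Step 2: The worst bottleneck.}
We join the two sides of an arbitrary cut by a random path. At time $s\in[0,1]$ along a path of normalized length $m$, smoothness limits the loss in $\eta f$ to $4s(1-s)n\beta H(m)$. The gain in entropy is at least $4s(1-s)nI(m)$. The path therefore never passes a barrier much higher than $n\Ex(\beta)$.

\begin{lemma}[Sharp Isoperimetry for Smooth Tilts]\label{lem:iso}
Let $n\ge10$, $\eta=\beta n$ and $f\in\F$. Let $\nu$ be a product law with token probabilities at least $e^{-\lambda}$, where $\lambda\ge1$. Then:
\begin{itemize}
\item[(a)] $1/\Phi(f)\le8n^3\exp\big(n\Ex(\beta)+\lambda+(11\lambda+3\beta)\sqrt{n\log(100n^2)}\big)$;
\item[(b)] $1/\Phi(f)\le n^2e^{2\beta}$ if $\beta\le\beta_c$;
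\item[(c)] $1/\Phi(f)\le16n^2e^{2\beta+n\beta^2}$.
\end{itemize}
\end{lemma}

\paragraph{Step 3: The lower bound.}
Suppose that the region behind a bottleneck is valuable in at most one of many contexts. Searching it deliberately in every context costs a power of $N$. An algorithm that avoids this cost visits the region no more often than a greedy policy does, up to a constant factor.

\begin{lemma}[Cost of a Decoy]\label{lem:decoy}
Let $f,g$ be landscapes and $\emptyset\ne U\subset\A$. Suppose that $g=f$ outside $U$ and $f/\eta\le g\le f$ on $U$. Put $p=\pi_f(U)$ and $q=\pi_g(U)$, and assume $p\ge128q$. For an integer $M\ge\max\{256,\eta\}$, let contexts be uniform on $[M]$, with reference $\nu$ and Bernoulli rewards. For $j=0,\dots,M$, let $R_j(x,\cdot)=f$ if $x=j$, and $R_j(x,\cdot)=g$ otherwise. Then, for $T\ge T_0:=\lfloor M\log M/(16q\log\eta)\rfloor$, every algorithm satisfies
\[
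\E_{R_0}\Reg(T)\ge\frac{\sqrt M}\eta\qquad\text{or}\qquad
\max_{j\in[M]}\E_{R_j}\Reg(T;\{j\})\ge\frac pq\cdot\frac{\log M}{256\,\eta\log\eta}.
\]
\end{lemma}

We apply this to the double well $f(a)=H(|\frac1n\sum_ia_i|)$, where $g$ nearly flattens one of the wells. Then $p/q=\Omega(e^{n\Ex(\beta)})$, which matches Step~2.

\paragraph{Instance-Dependent Regret of \texttt{AGS}.}
Steps 1 and 3 need neither sequences nor product measures. Moreover, every bottleneck of a regular landscape gives rise to a regular decoy. This yields a characterization for each individual reward function.

\begin{theorem}[The Bottleneck Number Is Sufficient and Necessary]\label{thm:instance}
Fix any finite $\A$, reference policy, edit kernel and $C\ge2$.
\begin{itemize}
\item[(a)] Let $\R$ be regular, and put $\X_B=\{x:\B(R^\star(x,\cdot))\le B\}$. With probability at least $1-\delta$, for all $T$ and $B$, \texttt{AGS} satisfies
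\[
\Reg(T;\X_B)=O\big(\eta^2B\log(N/\delta)\big).
\]
\item[(b)] Let $f$ be any regular landscape with $\B(f)\ge700$, and let $N\ge\max\{257,\eta+1\}$. There is a problem with a regular class of size $N$ such that the following holds for all sufficiently large $T$. If an algorithm has expected regret below $\sqrt{N-1}/\eta$ under every model, then under some model it incurs expected regret
\[
\Omega\Big(\frac{\B(f)\log N}{\eta\log\eta}\Big)
\]
on the contexts whose true landscape is $f$.
\end{itemize}
\end{theorem}

Part (a) involves only the bottlenecks of the true reward. The other models in $\R$ may have arbitrarily bad ones.

\paragraph{Trade-offs Between Greedy Sampling and Exploration.}
By Theorem~\ref{thm:instance}, a guarantee that is logarithmic in $N$ for all regular classes can improve on \texttt{AGS} by at most $O(\eta^3\log\eta)$ on landscapes with $\B(f)\ge700$. A larger gain from exploration must use further structure of the class, such as a small eluder dimension. In the other direction, neither of the two algorithms compared by \citet{wang} attains the bound in part (a).

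\begin{proposition}[Least Squares and Optimism Can Both Fail]\label{prop:fail}
For large $n$ and $\eta=4n$, there is a one-context problem on $\{\pm1\}^n$ on which \texttt{AGS} has expected regret $O(n^5)$ for all $T$. On the same problem, \texttt{RF-GS} with uniformly random tie-breaking and \texttt{K-UCB} \citep{zhao} both have expected regret $\Omega(\min\{T,e^{n/8}\})$.
\end{proposition}

\section{KL-Regularized Contextual Bandits with Preference Feedback}\label{sec:pf}

\paragraph{\texttt{AGS} with Preference Feedback.}
Each model again receives a weight proportional to $\exp(-\frac13\times\text{cumulative loss})$. Under GP, the loss is $(P(x_t,a_t^1,a_t^2)-y_t)^2$, and $\pi_t$ is the regularized equilibrium of the averaged model $\bar P_t$. Under BT, the loss is the negative log-likelihood, and $\pi_t$ is the Gibbs policy of the averaged reward $\bar R_t$. In both cases $a_t^1$ and $a_t^2$ are independent draws from $\pi_t(\cdot\mid x_t)$.

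\begin{theorem}[The Same Threshold for All Three Feedback Models]\label{thm:pf}\leavevmode
\begin{itemize}
\item[(a)] Let the model class be regular. Put $\Phi_\star=\inf_{x,\pi}\Phi(P^\star(x,\cdot,\pi))$ under GP, and $\Phi_\star=\inf_x\Phi(R^\star(x,\cdot))$ under BT. With probability at least $1-\delta$, for all $T$, \texttt{AGS} satisfies
\[
\Reg(T)=O\big(\eta^2C\,\Phi_\star^{-1}\log(N/\delta)\big).
\]
In particular, Theorem~\ref{thm:main}(a) holds under GP and BT.
\item[(b)] Fix $\omega$ and $\beta>\beta_c$. Let $\eta=\beta n$, and let the reference be uniform on an alphabet of even size. There is $c=c(\omega,\beta)>0$ such that the following holds for large $n$ under each of RF, GP and BT. For some one-context class with $N\le2^n$ and landscapes in $\F$, every algorithm has worst-case expected regret at least $c\min\{T,e^{cn}\}$ for every $T$.
\end{itemize}
\end{theorem}

Part (b) lets the learner choose the second action freely and at no cost. It also complements Theorem~\ref{thm:main}(b). Its exponent is not sharp, but it needs only one context and gives linear regret from the first round.

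\section{Conclusion}

Up to powers of $\eta$, the price of removing the eluder dimension under reward feedback is a bottleneck number of the optimal policy, and averaged greedy sampling pays no more than this. For smooth sequence rewards we computed its worst-case exponent. The price undergoes a sharp transition at $\eta=\beta_cn$, and the same threshold holds under preference feedback.

These results are statistical: \texttt{AGS} keeps a weight for every model and samples Gibbs policies exactly. The explicit exponent assumes a product reference policy, although Theorem~\ref{thm:instance} does not. Under preference feedback we located the threshold but did not determine the exponent above it.

\appendix

\section{Useful Properties of Smooth Landscapes and Entropy}\label{app:facts}

\paragraph{Convexity gaps.}
For $\psi:[0,1]\to\mathbb R$, put $\gap_s(\psi)=(1-s)\psi(0)+s\psi(1)-\psi(s)$. If $\psi$ is absolutely continuous, writing $\psi(1)-\psi(s)$ and $\psi(s)-\psi(0)$ as integrals gives, for $0<s<1$,
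\begin{equation}\label{eq:gap}
\gap_s(\psi)=s(1-s)\int_0^1\big[\psi'(s+(1-s)r)-\psi'(s-sr)\big]\,dr .
\end{equation}
The two arguments of $\psi'$ are at distance $r$.

\begin{lemma}[Entropy Gain]\label{lem:entropy}
Let $u,v$ be laws on $\Sigma$ at total variation distance $\tau$, and let $\nu_0$ have full support. Put $p^s=(1-s)u+sv$ and $k(s)=\KL(p^s\|\nu_0)$. Then $\gap_s(k)\ge4s(1-s)I(\tau)$.
\end{lemma}

\begin{proof}
Assume $\tau>0$ and $0<s<1$, since the other cases are trivial. We have
\[
\gap_s(k)=(1-s)\KL(u\|p^s)+s\KL(v\|p^s).
\]
Map each token $\xi$ to $+1$ if $v(\xi)>u(\xi)$, and to $-1$ otherwise. The images of $u$ and $v$ have means $y$ and $y+2\tau$ for some $y$. By data processing, $\gap_s(k)\ge\gap_s(\psi)$ for $\psi(t)=I(y+2\tau t)$.

The derivative of $\artanh$ is even and increasing on $[0,1)$. Hence, among intervals of a given length, $\artanh$ increases least over the centered one. This gives $\psi'(t+r)-\psi'(t)\ge4\tau\artanh(\tau r)$. Now apply \eqref{eq:gap}.
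\end{proof}

\begin{lemma}[Reward Loss]\label{lem:energy}
Let $f\in\F$ and $a,b\in\Sigma^n$. Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Put $z_i^s=b_i$ if $V_i\le s$, and $z_i^s=a_i$ otherwise. Then $\psi(s)=\E f(z^s)$ satisfies $\gap_s(\psi)\le4s(1-s)H(\rho(a,b))$.
\end{lemma}

\begin{proof}
Write $\tau=\rho(a,b)$. Differentiating the product law of $z^s$ gives
\[
\psi'(s)=\frac2n\sum_{i:a_i\ne b_i}\E\,D_i^{a_ib_i}f(z^s).
\]
Since $\E\rho(z^{t+r},z^t)=\tau r$ and $\omega$ is concave, $\psi'(t+r)-\psi'(t)\le4\tau\omega(\tau r)$. Now apply \eqref{eq:gap}.
\end{proof}

\paragraph{Mean-field landscapes.}
Let $|\Sigma|$ be even, let $\nu$ be uniform, and fix a balanced map $\chi:\Sigma\to\{\pm1\}$. For $u\in\{\pm1\}^n$, put $\bar a_u=\frac1n\sum_iu_i\chi(a_i)$. Let $\phi:[-1,1]\to[0,1]$ be a primitive of a function $\phi'$ that satisfies
\begin{equation}\label{eq:phi}
|\phi'|\le1,\qquad|\phi'(y)-\phi'(y')|\le2\omega(|y-y'|/2).
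\end{equation}
Then $f(a)=\phi(\bar a_u)$ lies in $\F$. Indeed, $D_i^{\xi\xi'}f(a)$ is either zero or, up to a fixed sign, the average of $\phi'$ over an interval of length $2/n$. Replacing $a$ by $b$ shifts that interval by at most $2\rho(a,b)$.

Apply \eqref{eq:gibbs} to the product law with density $\prod_i(1+mu_i\chi(a_i))$ relative to $\nu$, and write $\E_m$ for expectation under it. This gives
\begin{equation}\label{eq:Z}
\log Z_f\ge\eta\,\E_m\phi(\bar a_u)-nI(m),\qquad \E_m\bar a_u=m,\qquad\E_m|\bar a_u-m|\le n^{-1/2}.
\end{equation}
We will also use that $\omega$ is subadditive, because it is concave and nonnegative.

\section{Proofs for Section~\ref{sec:rf}}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) follows from Theorem~\ref{thm:instance}(a), proved below, together with \eqref{eq:B}, $C=2e^{2\beta}$ and Lemma~\ref{lem:iso}. Integrating over $\delta$ gives the same bounds on $\mathfrak C_\omega$ up to a constant.

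For (b), write $\bar a$ for $\bar a_u$ with $u=(1,\dots,1)$. Let $f(a)=H(|\bar a|)$ and $U=\{\bar a<0\}$. Let $g=f/\eta$ on $U$ and $g=f$ elsewhere. Both profiles satisfy \eqref{eq:phi}. For $y,y'$ of the same sign, this follows from subadditivity. For opposite signs, concavity gives $\omega(|y|)+\omega(|y'|)\le2\omega(|y-y'|/2)$. Thus $f,g\in\F$.

Since $H(|\cdot|)$ is convex, \eqref{eq:Z} and Jensen's inequality give $Z_f\ge e^{n\Ex(\beta)}\ge700$. By symmetry, and because $f=0$ on $\{\bar a=0\}$,
\[
p=\pi_f(U)\ge\frac{Z_f-1}{2Z_f},\qquad q=\pi_g(U)\le\frac{e\,\nu(U)}{w_f(U^c)}\le\frac e{Z_f}.
\]
Hence $p/q\ge(Z_f-1)/(2e)\ge\max\{128,Z_f/6\}$. Apply Lemma~\ref{lem:decoy} with $M=\lceil e^{4\eta}\rceil$ and $T=T_0$. We have $\sqrt M\ge e^\eta\log M\ge Z_f\log M$, so both alternatives give regret $\Omega(Z_f\log M/(\eta\log\eta))$. Finally, $q\ge e^{-\eta}\nu(U)\ge e^{-\eta}/4$, so $\log(NT)=O(\eta)$.

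The limit follows from (a) and (b) when $\Ex(\beta)>0$, and from (a) alone otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:inst}}

For the first bound, put $h=\eta(g-f)$ and $B=\B(f)$. For the second, subtract from $h$ its mean under $\pi_g$, and put $B=C/\Phi(f)$. In both cases $B\ge1$. With $\epsilon=\E_{\pi_g}h^2$, we must show that $\KL(\pi_g\|\pi_f)\le32\eta B\epsilon$. The divergence is at most $2\eta$, so we may assume $\epsilon\le1/(16B)$.

Let $W=\E_{\pi_g}e^{-h}$, so that $\pi_g=We^h\pi_f$. Define
\[
S=\{h\ge-1\},\qquad A=\E_{\pi_g}[e^{-h}\one_S]=W\pi_f(S).
\]
Pointwise, $1-|h|\le e^{-h}\one_S\le1-h+h^2$. The left inequality gives $A\ge1-\sqrt\epsilon\ge3/4$. The right one, with $\log A\le A-1$, gives
\begin{equation}\label{eq:split}
\KL(\pi_g\|\pi_f)=\E_{\pi_g}h+\log A-\log\pi_f(S)\le\epsilon-\log\pi_f(S).
\end{equation}
If $S=\A$, we are done. Otherwise, use $\epsilon\ge\pi_g(S^c)$, the regularity of $g$, and $\pi_g\ge W\pi_f/e$ on $S$. These give
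\[
\epsilon\ge\frac1C\sum_{a\in S}\pi_g(a)Q(a,S^c)\ge\frac{W}{eC}\flow_f(S).
\]
In the first case we also have $W=Z_f/Z_g$ and $g\ge0$, so $\epsilon\ge\nu(S^c)/Z_g=W\nu(S^c)/Z_f$. In either case, the definition of $B$ yields
\[
(1+e)\epsilon\ge\frac{W\pi_f(S)\pi_f(S^c)}B\ge\frac{3\pi_f(S^c)}{4B}.
\]
Thus $\pi_f(S^c)\le5B\epsilon\le1/2$, and $-\log\pi_f(S)\le10B\epsilon$. By \eqref{eq:split}, the divergence is at most $11B\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}

Write $\pi=\pi_f$, and fix a nonempty proper subset $S$ of $\A$.

\paragraph{Part (a): the random path.}
Generate $a\sim\pi(\cdot\mid S)$ and $b\sim\pi(\cdot\mid S^c)$ one position at a time. Let $u_i$ be the law of the $i$th token under $\pi(\cdot\mid S)$ given the prefix $a_{<i}$. Define $v_i$ in the same way from $\pi(\cdot\mid S^c)$ and $b_{<i}$. Draw $(a_i,b_i)$ from a maximal coupling of $u_i$ and $v_i$. Given the past, the tokens differ with probability $\tau_i=\mathrm{TV}(u_i,v_i)$. Put $\bar\tau=\frac1n\sum_i\tau_i$.

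Take $V_1,\dots,V_n$ independent of $(a,b)$, and define $z^s$ as in Lemma~\ref{lem:energy}. Let $\mu_s$ be the unconditional law of $z^s$, and let $\psi(s)=\E[f(z^s)\mid a,b]$. Let $\mathcal G_i$ be generated by $(a_j,b_j,V_j)_{j\le i}$. Given $\mathcal G_{i-1}$, the token $z_i^s$ has law $p_i^s=(1-s)u_i+sv_i$. Put
\[
\ell(s)=\sum_{i}\log\frac{p_i^s(z_i^s)}{\nu_i(z_i^s)},\qquad K(s)=\sum_i\KL(p_i^s\|\nu_i).
\]
By the chain rule,
\begin{equation}\label{eq:ends}
\ell(0)=\eta f(a)-\log Z_f-\log\pi(S),\qquad \ell(1)=\eta f(b)-\log Z_f-\log\pi(S^c).
\end{equation}

\paragraph{Part (a): concentration.}
Let $J=4n^2$ and $L=\log(100n^2)$. Since $n\ge10$, we have $L\le n$. For $s$ in the grid $\{0,1/J,\dots,1\}$, consider the following events.

\begin{enumerate}
\item $|\ell(s)-K(s)|\le5\lambda\sqrt{nL}$.

Let $X$ be the $i$th summand of $\ell(s)$ divided by $\lambda$, and condition on $\mathcal G_{i-1}$. Then $X\le1$ and $\E e^{-\lambda X}\le1$. By Jensen's inequality, $\E e^{|X|}\le e+1\le4$. For $|\theta|\le1$, we have $e^{\theta X}\le1+\theta X+\theta^2e^{|X|}$, so $\E e^{\theta(X-\E X)}\le e^{4\theta^2}$. Chernoff's bound with $\theta=\pm\sqrt{L/n}$ shows that the event fails with probability at most $2e^{-L}$.

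\item $\log(\mu_s(z^s)/\nu(z^s))\le\ell(s)+L$.

Each factor of $\prod_i\mu_s(z_i^s\mid z_{<i}^s)/p_i^s(z_i^s)$ has conditional mean at most one given $\mathcal G_{i-1}$. By Markov's inequality, the event fails with probability at most $e^{-L}$.

\item $f(z^s)\ge\psi(s)-\sqrt{2L/n}$.

Given $(a,b)$, each $V_i$ changes $f(z^s)$ by at most $2/n$. By McDiarmid's inequality, the event fails with probability at most $e^{-L}$.

\item $\rho(a,b)\le\bar\tau+\sqrt{L/(2n)}$. By the Azuma--Hoeffding inequality, this fails with probability at most $e^{-L}$.

\item No two of the $V_i$ lie in the same grid cell. This fails with probability at most $\binom n2/J\le1/8$.
\end{enumerate}
Over the whole grid, the failure probabilities sum to at most $(4J+5)e^{-L}+1/8<1/2$. We work on the event that none fails.

\paragraph{Part (a): the density along the path.}
Solve the two equations in \eqref{eq:ends} for $\log Z_f$, and average them with weights $1-s$ and $s$. Together with events 1--3, this gives, at every grid point,
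\begin{align*}
\log\frac{\mu_s(z^s)}{\pi(z^s)}
&\le\ell(s)-\eta\psi(s)+\log Z_f+L+\beta\sqrt{2nL}\\
&\le\eta\gap_s(\psi)-\gap_s(K)+\log\frac1{\pi(S)\pi(S^c)}+(11\lambda+\sqrt2\beta)\sqrt{nL}.
\end{align*}
Lemma~\ref{lem:entropy} and the convexity of $I$ give $\gap_s(K)\ge4s(1-s)nI(\bar\tau)$. The function $H$ is nondecreasing and $1$-Lipschitz, so Lemma~\ref{lem:energy} and event 4 give
\[
\eta\gap_s(\psi)\le4s(1-s)n\beta H(\bar\tau)+\beta\sqrt{nL/2}.
\]
Since $\Ex(\beta)\ge0$, we have $4s(1-s)(\beta H(\bar\tau)-I(\bar\tau))\le\Ex(\beta)$. Therefore
\[
\mu_s(z^s)\le\Lambda\,\pi(z^s),\qquad
\Lambda:=\frac{\exp\big(n\Ex(\beta)+(11\lambda+3\beta)\sqrt{nL}\big)}{\pi(S)\pi(S^c)}.
\]

\paragraph{Part (a): crossing the cut.}
Let $\partial S$ be the set of points of $S$ that differ in one token from a point of $S^c$. The path starts in $S$ and ends in $S^c$. By event 5, it changes at most one token per grid cell. Hence $z^s\in\partial S$ at some grid point $s<1$. A union bound over these $J$ points gives
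\[
\frac12\le\sum_{s<1}\mu_s\big(\{z\in\partial S:\mu_s(z)\le\Lambda\pi(z)\}\big)\le J\Lambda\,\pi(\partial S).
\]
Since $\flow_f(S)\ge\pi(\partial S)e^{-\lambda}/n$, part (a) follows.

\paragraph{Part (b).}
This is Dobrushin's argument. Let $G$ be the Glauber kernel of $\pi$, which redraws a uniform position from its conditional law. Changing a token at another position tilts that conditional law by a function $h$ with oscillation at most $4\beta\omega(1/n)\le4/n$. Along the tilts by $th$, $t\in[0,1]$, the probability of a set $E$ has derivative $\operatorname{Cov}(\one_E,h)$. This is at most a quarter of the oscillation in absolute value. So the conditional law moves by at most $1/n$ in total variation.

Two states that differ in one token can therefore be coupled so that, after one step, their expected Hamming distance is at most
\[
1-\frac1n+\frac{n-1}{n^2}=1-\frac1{n^2}.
\]
Path coupling extends this contraction to all pairs of states. A reversible chain that contracts a metric by a factor $1-\gamma$ has spectral gap at least $\gamma$ \citep[Theorem~13.1]{lp}. Testing the gap on $\one_S$ gives $\sum_{a\in S}\pi(a)G(a,S^c)\ge n^{-2}\pi(S)\pi(S^c)$. Finally, $G\le e^{2\beta}Q$ entrywise.

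\paragraph{Part (c).}
The reversibility of $Q$ for $\nu$ gives $\flow_f(S)\ge e^{-2\beta}\flow_f(S^c)$. It therefore suffices to prove $\flow_f(S)\ge\pi(S)e^{-n\beta^2}/(16n^2)$ when $\nu(S)\le1/2$.

Draw $a\sim\pi(\cdot\mid S)$ and $b\sim\nu$ independently, and let $z^j=(a_1,\dots,a_j,b_{j+1},\dots,b_n)$. Then
\[
\PP(z^j=z)\le\frac{\pi(z)}{\pi(S)}\Lambda_j(z),\qquad
\Lambda_j(z):=e^{-\eta f(z)}\,\E_\nu[e^{\eta f}\mid z_1,\dots,z_j].
\]
The function $\eta f$ has bounded differences $2\beta$. Condition on the prefix and apply McDiarmid's bounds on the exponential moment and on the lower tail. Except with probability $1/(4n)$, they give
\[
\log\Lambda_j(z^j)\le n\beta^2/2+\beta\sqrt{2n\log(4n)}\le n\beta^2+\log(4n).
\]
With probability at least $1/4$, this holds for every $j\in[n]$, and also $b\notin S$. In that case some $j$ has $z^j\in S$ and $z^{j-1}\notin S$. The point $z^{j-1}$ is obtained from $z^j$ by independently redrawing position $j$ from $\nu_j$. Summing over $j$ gives
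\[
\frac14\le\frac{4ne^{n\beta^2}}{\pi(S)}\cdot n\flow_f(S),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:decoy}}

The variational formula for KL divergence, with test functions $\pm\one_U$, shows that every $\pi$ with $\pi(U)=y$ satisfies
\begin{equation}\label{eq:dv}
\KL(\pi\|\pi_g)\ge(y-2q)_+,\qquad \KL(\pi\|\pi_f)\ge0.6p-y\ge p/2-(y-2q)_+ .
\end{equation}
Regret is nondecreasing in $T$, so take $T=T_0$. Write $\PP_j$ and $\E_j$ for probability and expectation under $R_j$.

Let $y_t=\pi_t(U\mid x_t)$. Realize the action using an independent uniform variable $V_t$, so that $a_t\in U$ exactly when $V_t\le y_t$. Let $\theta_j$ be the first round with $x_t=j$ and $2q<V_t\le y_t$. Suppose that $\E_0\Reg(T)<\sqrt M/\eta$. By \eqref{eq:dv},
\[
\sum_{j=1}^M\PP_0(\theta_j\le T)\le\E_0\sum_{t\le T}(y_t-2q)_+<\sqrt M .
\]
Fix $j$ with $\PP_0(\theta_j\le T)\le M^{-1/2}$.

Consider the transcript of the first $T$ rounds, including the $V_t$, stopped just before the reward of round $\theta_j$. The reward laws under $R_j$ and $R_0$ differ only when $x_t=j$ and $a_t\in U$. Before round $\theta_j$, this requires $V_t\le2q$. So there are at most $2qT/M$ such rounds in expectation. Since $f/\eta\le g\le f$, each contributes at most $\log\eta$ to the KL divergence of $\PP_j$ from $\PP_0$. The divergence between the stopped transcripts is thus at most $\frac18\log M$. By data processing and $M\ge256$,
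\[
\PP_j(\theta_j\le T)\le\frac{\frac18\log M+\log2}{\frac12\log M}\le\frac12 .
\]
Now apply the second bound in \eqref{eq:dv} to the rounds $t\le\theta_j$ with $x_t=j$. The event $\{\theta_j\ge t\}$ is independent of $x_t$ and has probability at least $1/2$. Hence
\begin{align*}
\eta\,\E_j\Reg(T;\{j\})
&\ge\E_j\sum_{t\le T}\one\{\theta_j\ge t,\ x_t=j\}\big(p/2-(y_t-2q)_+\big)\\
&\ge\frac{pT}{4M}-\PP_j(\theta_j\le T)
\ge\frac{p\log M}{128q\log\eta}-\frac12 .
\end{align*}
The first term is at least one, because $p\ge128q$ and $M\ge\eta$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

For (a), each $\bar R_t(x,\cdot)$ is regular by convexity. Lemma~\ref{lem:inst} gives
\[
\Reg(T;\X_B)\le32\eta^2B\sum_{t\le T}\E_{x\sim d,\,a\sim\pi_t}\big(\bar R_t(x,a)-R^\star(x,a)\big)^2,
\]
and Lemma~\ref{lem:est} bounds the sum.

For (b), let $S$ attain $\B(f)$. Put $U=S^c$ and $p=\pi_f(U)$. Define a monotone map on measures by
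\[
(\mathcal T\mu)(a)=\begin{cases}w_f(a),&a\in S,\\ \max\{\nu(a)e^{f(a)},\ (\mu Q)(a)/C\},&a\in U.\end{cases}
\]
Since $f$ is regular, $\mathcal Tw_f\le w_f$. So the iterates $\mathcal T^kw_f$ decrease to a fixed point $\mu$ with $\nu e^f\le\mu\le w_f$. Define $g=\eta^{-1}\log(\mu/\nu)$. Then $w_g=\mu$, $g=f$ on $S$, and $f/\eta\le g\le f$ on $U$.

The landscape $g$ is regular. On $U$, the fixed-point equation gives $\mu Q\le C\mu$. On $S$, we have $\mu Q\le w_fQ\le Cw_f=C\mu$.

Summing the fixed-point equation over $U$ gives
\[
\mu(U)\le e\,\nu(U)+\frac{Z_f\flow_f(S)+\mu(U)}C .
\]
Since $C\ge2$, it follows that $\mu(U)\le2eZ_f\pi_f(S)\,p/\B(f)$. Also $Z_g\ge\mu(S)=Z_f\pi_f(S)$. Therefore $q=\pi_g(U)$ satisfies $p/q\ge\B(f)/(2e)\ge128$. Apply Lemma~\ref{lem:decoy} with $M=N-1$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\nu$ be uniform on $\{\pm1\}^n$. By Hoeffding's inequality and greedy packing, there are $M=\lfloor e^{n/8}\rfloor$ points $u$ at pairwise Hamming distance at least $n/4$. Let $\R$ consist of $R^\star\equiv0$ and the functions $R_u(a)=(\langle u,a\rangle/n-3/4)_+$. This class is regular with $C=2e^8$. Lemma~\ref{lem:iso}(b) with $\omega\equiv0$ gives $\B(R^\star)=O(n^2)$. So Theorem~\ref{thm:instance}(a) gives expected regret $O(n^5)$ for \texttt{AGS}.

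The supports of the $R_u$ are disjoint, and their union $W$ has $\nu(W)\le Me^{-9n/32}\le e^{-5n/32}$. Consider a score that vanishes outside $W$ and is at least $1/4$ at some center $u$. Its Gibbs weight at $u$ is at least $(e/2)^n\ge1$, so its Gibbs policy gives $W$ probability at least $1/2$. That policy has regret at least $(5n/64-\log2)/(4n)=\Omega(1)$.

All observed rewards are zero, and each round visits at most one support. In each round $t\le M$, some $R_u$ therefore still fits the data exactly. \texttt{RF-GS} selects such a model with probability at least $1/2$, and then uses a score of the above kind.

We take \texttt{K-UCB} as specified by \citet{wang}. It adds to the least-squares fit the bonus
\[
\min\Bigg\{1,\ \sqrt{16\log\tfrac{2NT}\delta}\ \sup_{R,R'\in\R}\frac{|R(a)-R'(a)|}{\sqrt{\lambda_0+\sum_{i<t}(R(a_i)-R'(a_i))^2}}\Bigg\},\qquad\lambda_0\le8\log\tfrac{2NT}\delta .
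\]
The bonus vanishes outside $W$ and is at least $1/4$ at the center of each unvisited support. So \texttt{K-UCB} also uses a score of the above kind in each round $t\le M$. \qed

\section{Proofs for Section~\ref{sec:pf}}

\subsection{Proof of Theorem~\ref{thm:pf}(a)}

Fix a round $t$ and a context $x$. Under GP, put $g=\bar P_t(x,\cdot,\pi_t)$ and $f=P^\star(x,\cdot,\pi_t)$. By convexity, $g$ is regular. The equilibrium equation gives $\pi_t(\cdot\mid x)=\pi_g$. By Jensen's inequality,
\[
\Var_{\pi_g}(g-f)\le\E_{a^1,a^2\sim\pi_g}\big(\bar P_t(x,a^1,a^2)-P^\star(x,a^1,a^2)\big)^2 .
\]
Under BT, put $g=\bar R_t(x,\cdot)$ and $f=R^\star(x,\cdot)$. Again $g$ is regular, and
\[
\Var_{\pi_g}(g-f)=\tfrac12\E_{a^1,a^2\sim\pi_g}\big((g-f)(a^1)-(g-f)(a^2)\big)^2 .
\]
In both cases the regret at $x$ is $\eta^{-1}\KL(\pi_g\|\pi_f)$; for GP this is \eqref{eq:gp}. Apply the second bound of Lemma~\ref{lem:inst}, average over $x$, and use Lemma~\ref{lem:est}. If the landscapes of the class lie in $\F$, then so does $f$, and Lemma~\ref{lem:iso} bounds $1/\Phi_\star$. \qed

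\subsection{Proof of Theorem~\ref{thm:pf}(b)}

Since $\beta>\beta_c$, we have $\beta\omega(r)>\artanh r$ for all small $r>0$. So there are $0<\epsilon<m\le1/4$ with
\[
\gamma:=H(m-\epsilon)-I(m)/\beta>0 .
\]
Let $t(y)$ be the distance from $y$ to the complement of $(\epsilon,\epsilon+\frac12)$. Define $\phi$ by $\phi(-1)=0$ and $\phi'(y)=\omega(t(y))\one\{t(y)>0\}$. The function $t$ is $1$-Lipschitz and $\omega$ is subadditive, so \eqref{eq:phi} holds. Also $0\le\phi\le1/2$ and $\phi(m)=H(m-\epsilon)$.

For $u\in\{\pm1\}^n$, put $f_u(a)=\phi(\bar a_u)$. Under RF and BT, use the class $\{f_u\}$, with Bernoulli rewards under RF. Under GP, use $P_u(a,b)=\frac12+f_u(a)-f_u(b)$. All landscapes lie in $\F$. In all three models, a policy $\pi$ has regret $\eta^{-1}\KL(\pi\|\pi_{f_u})$. Let $W_u=\{a:\bar a_u>\epsilon\}$, outside of which $f_u$ vanishes. By \eqref{eq:gibbs} and \eqref{eq:Z}, this regret is at least
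\[
\eta^{-1}\log Z_{f_u}-\E_\pi f_u\ge\gamma-n^{-1/2}-\tfrac12\pi(W_u).
\]

Draw $u$ uniformly. Until an action in $W_u$ is played, the interaction can be coupled with one in which all rewards are zero and all comparisons are fair coins. In that interaction the actions are independent of $u$. By Hoeffding's inequality, each lies in $W_u$ with probability at most $e^{-n\epsilon^2/2}$. Therefore
\[
\E\,\pi_t(W_u)\le\PP(\text{an action in $W_u$ is played by round $t$})\le2te^{-n\epsilon^2/2}.
\]
For large $n$, every round $t\le e^{n\epsilon^2/4}$ thus has expected regret at least $\gamma/2$, on average over $u$. Summing over these rounds proves the claim. \qed

\section{Auxiliary Lemmas}

The following bound is standard, and we include the proof for completeness. The \emph{prediction} of a model in round $t$ is $R(x_t,a_t)$ under RF, $P(x_t,a_t^1,a_t^2)$ under GP, and $R(x_t,a_t^1)-R(x_t,a_t^2)$ under BT. In each case it is linear in the model.

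\begin{lemma}[On-Policy Prediction Error]\label{lem:est}
Let $\bar\zeta_t$ and $\zeta_t^\star$ be the predictions of the averaged model and the true model. Let $\Delta_t$ be the conditional mean of $(\bar\zeta_t-\zeta_t^\star)^2$ given the first $t-1$ rounds. With probability at least $1-\delta$, we have $\sum_{t\ge1}\Delta_t=O(\log(N/\delta))$.
\end{lemma}

\begin{proof}
The square loss on $[0,1]$ and the logistic loss on $[-1,1]$ both satisfy $|l'|\le2$, $l''\ge2/11$ and $l''\ge(l')^2/3$. The last property makes $e^{-l/3}$ concave.

Let $Y_t$ be the loss of $\bar\zeta_t$ minus the loss of $\zeta_t^\star$. By Jensen's inequality, round $t$ multiplies the total unnormalized weight by at most $e^{-l(\bar\zeta_t)/3}$. The total weight starts at $N$ and is always at least that of the true model. Hence $\sum_{t\le T}Y_t\le3\log N$ for all $T$.

The true prediction is a stationary point of the conditional expected loss. Given the past, we therefore have $\E Y_t\ge\Delta_t/11$, as well as $\E Y_t^2\le4\Delta_t$ and $|Y_t|\le4$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\E e^{-Y_t/88}\le e^{-\Delta_t/1936}$. By Ville's inequality, with probability at least $1-\delta$ and for all $T$,
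\[
\sum_{t\le T}\Delta_t\le22\sum_{t\le T}Y_t+1936\log\frac1\delta\le66\log N+1936\log\frac1\delta . \qedhere
\]
\end{proof}

\end{document}
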